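# The critical dimension of the basic inexact high-order proximal-point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-accelerated proximal-point method of order $p\ge1$ whose steps are computed with a fixed relative tolerance $\beta\in(0,1)$. Its known rate $O(N^{-p})$ on convex functions is expressed through the size of the initial level set. We determine in which dimensions $n$ this exponent survives when the error is normalized by the initial distance to a minimizer. For large $N$ and $n\ge(\ln\ln N\cdot\ln\ln\ln N)^{1/2}$, the normalized worst-case error after $N$ steps is
$$N^{-p}\exp\Big(\Theta\big((\ln N)^{1-2/n}\big)\Big),$$
with constants depending only on $p$ and $\beta$. The exponent $p$ is retained if and only if $n=o(\ln\ln N)$. It falls to its dimension-free value if and only if $n/\ln\ln N\to\infty$. In any bound of the form $C(n)N^{-p}$, the constant must be at least triply exponential in $n$. The displayed law, with $p=1$, also holds for the gradient method with relative errors and a small constant step on smooth convex functions.

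## 1 Introduction

**Motivation.** Let $f$ be a differentiable convex function on $\mathbb R^n$ with a minimizer $x^*$ and minimal value $f^*$. The bi-level framework of Nesterov [12] is built on the sets of acceptable $p$th-order proximal points
$$\mathcal A^p_H(\bar x,\beta)=\Big\{x:\ \big\|\nabla f(x)+H\|x-\bar x\|^{p-1}(x-\bar x)\big\|\le\beta\|\nabla f(x)\|\Big\},\qquad H>0$$
(see [2] for composite problems). Its basic method is
$$x_{k+1}\in\mathcal A^p_H(x_k,\beta),\qquad k\ge0.\tag{1}$$
For $\beta\le1/p$, Theorem 1 in [12] gives this method the rate $O(N^{-p})$, and Theorem 2 there gives an accelerated variant the rate $O(N^{-(p+1)})$. The accelerated estimate involves only $R_0=\|x_0-x^*\|$. The basic estimate involves the radius of the initial level set, which can be arbitrarily larger than $R_0$.

Exact proximal steps do not increase the distance to $x^*$, so for $\beta=0$ this difference disappears (see [9] for $p=1$). For $\beta>0$, the iterates can retreat from $x^*$ while the function decreases. We ask how many variables are needed for this retreat to slow the method down. Define
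$$W(N,n)=\sup\frac{f(x_N)-f^*}{H\|x_0-x^*\|^{p+1}},\qquad \Lambda(N,n)=\ln\big(N^pW(N,n)\big).$$
The supremum is taken over all differentiable convex $f$ on $\mathbb R^n$, all $H>0$, all trajectories of (1), and all minimizers $x^*\neq x_0$. Thus, $\Lambda$ measures the loss relative to the exact method.

It is known that a fixed relative tolerance is not harmless. Solodov and Svaiter [16] combine it with a corrective step, and Gárciga Otero, Iusem and Svaiter [8] show that convergence can fail without such a step, even for a subdifferential. For gradient methods with relative errors, Vernimmen and Glineur [18] bound the gradient norm by the initial functional residual, and Vasin and Gasnikov [17] study lower bounds. Upper bounds with an error-dependent exponent appear in [1] for a ball-constrained proximal method. The dimension is known to matter for exact descent curves: it controls their length [11] and distinguishes the possible decay of the objective in finite and infinite dimension [15]. We are not aware of an earlier result locating the dimension at which relative errors change the exponent of convergence.

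**Contents.** In Section 2, we bound the distance from the iterates to $x^*$. During $N$ steps, the residual crosses about $\ln N$ geometrically spaced levels. To retreat by a factor $1+\delta$ at one level, the method must use a direction at distance about $\delta$ from the convex hull of the later directions. There is room for about $\delta^{-n/2}$ such directions, which suggests $\delta\approx(\ln N)^{-2/n}$. In Section 3, this gives the bound $\Lambda=O\big((\ln N)^{n/(n+2)}\big)$ for all $n$. We also derive there a dimension-free exponent $\nu<p$, which serves as a reference level.

In Section 4, we show how to convert certain curves into trajectories of (1). In Section 5, we construct curves which realize the above count at the cost of $O(\ln\ln\ln N)$ auxiliary variables. In Section 6, we show that $O(\ln\ln N)$ variables suffice to come within any fixed distance of the exponent $\nu$. Section 7 collects these bounds in the main result, Theorem 4, and treats the gradient method. We conclude in Section 8.

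**Notation and generalities.** We use the standard Euclidean norm and identify $\mathbb C$ with $\mathbb R^2$. The integer $p\ge1$ and the tolerance $\beta\in(0,1)$ are fixed, and $N\ge3$. Put
$$\theta=\arcsin\beta,\qquad c=\cos\theta,\qquad \gamma=\frac{1-c}{2c},\qquad \nu=\frac{p}{1+(p+1)\gamma}.$$
For example, $p=3$ and $\beta=\frac13$ give $\nu\approx2.675$. The letter $C$ denotes positive constants which depend only on $p$ and $\beta$ and may change from line to line. Any further dependence is indicated.

Clearly, $W$ is nondecreasing in $n$. For $n=1$ and $H=1$, the points $x_k=1-\frac k{2N}$ form an exact trajectory for a smoothing of $(2N)^{-p}\max\{0,x-\frac14\}$. Hence,
$$\Lambda(N,n)\ge-C.\tag{2}$$

## 2 Distance from the iterates to the solution

We start with a variant of Lemma 1 in [12].

**Lemma 1.** *Let $g=\nabla f(x)$ and $r=\|x-\bar x\|$. If $x\in\mathcal A^p_H(\bar x,\beta)$, then*
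$$(1-\beta)\|g\|\le Hr^p,\qquad \langle g,\bar x-x\rangle\ge c\|g\|r.\tag{3}$$
*Conversely, if $Hr^p=c\|g\|$ and the second inequality in (3) holds, then $x\in\mathcal A^p_H(\bar x,\beta)$.*

*Proof.* Put $d=Hr^{p-1}(\bar x-x)$. The inclusion means $\|g-d\|\le\beta\|g\|$, which gives the first inequality. After squaring, it reads $2\langle g,d\rangle\ge c^2\|g\|^2+\|d\|^2$. The right-hand side is at least $2c\|g\|\|d\|$, with equality when $\|d\|=c\|g\|$. ∎

Fix a trajectory of (1), and assume that $x^*=0$ and $f^*=0$. Denote $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $r_k=\|x_k-x_{k-1}\|$. By convexity and (3),
$$f_{k-1}-f_k\ge\langle g_k,x_{k-1}-x_k\rangle\ge c\|g_k\|r_k.\tag{4}$$
Assume that $f_N>0$. Then $g_k\ne0$, $r_k>0$, and $f_0>\dots>f_N$.

It is convenient to parametrize the trajectory by the level. Let $z(t)$, $t\in[f_N,f_1]$, be the piecewise affine curve with nodes $z(f_k)=x_k$. By convexity, $f(z(t))\le t$. For $b\ge0$, put
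$$\mathcal K(b)=\operatorname{conv}\big(\{0\}\cup\{z(t):t\le b\}\big).$$

**Lemma 2.** *For every $y\in\mathcal K(b)$, the function $(t-b)^\gamma\|z(t)-y\|$ is nondecreasing for $t>b$.*

*Proof.* Let $t\in(f_k,f_{k-1})$ and $t>b$. By (4), the number $\langle g_k,z'(t)\rangle$ belongs to $(0,1]$. Let $G$ be the vector $g_k$ divided by this number. Then
$$\langle G,z'(t)\rangle=1,\qquad \|G\|\,\|z'(t)\|\le1/c.$$
Put $d=z(t)-y$. We claim that $\langle G,d\rangle\ge t-b$. It suffices to check this for $y=z(s)$ with $s\le b$, and for $y=0$, in which case we put $s=0$. If $s\ge f_k$, then $\langle G,d\rangle=t-s$. If $s<f_k$, then $\langle g_k,x_k-y\rangle\ge f_k-s>0$, and therefore
$$\langle G,d\rangle=t-f_k+\langle G,x_k-y\rangle\ge t-s.$$

Apply the Cauchy–Schwarz inequality to $G$ and the reflection of $z'(t)$ in the line spanned by $d$. We get
$$\langle G,d\rangle\langle z'(t),d\rangle\ge\tfrac12\big(\langle G,z'(t)\rangle-\|G\|\|z'(t)\|\big)\|d\|^2\ge-\gamma\|d\|^2.$$
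Together with the claim, this gives $(t-b)\langle z'(t),d\rangle+\gamma\|d\|^2\ge0$, whatever the sign of $\langle z'(t),d\rangle$. So the derivative of our function is nonnegative. ∎

Next, we need two packing estimates for sequences which are convexly separated in the sense of [4]. The first uses the shift along the normal from [5, 7]. The second is a bound of Rankin's type [14].

**Lemma 3.** *Let $u_1,\dots,u_m$ be unit vectors in $\mathbb R^n$, and let $\delta_i$ be the distance from $u_i$ to $P_i=\operatorname{conv}\{0,u_{i+1},\dots,u_m\}$. Then*
$$\sum_{i=1}^m\delta_i\le9\,m^{n/(n+2)}.\tag{5}$$
*Moreover, for $\epsilon\in(0,\frac18]$, at most $\frac{4n}\epsilon e^{2\epsilon n}$ indices satisfy $\delta_i^2>1-\epsilon^2$.*

*Proof.* Note that $\delta_i\le1$. The functions $D_i(x)=\operatorname{dist}(x,P_i)-\operatorname{dist}(x,P_{i-1})$ are nonnegative, and their sum is $\|x\|-\operatorname{dist}(x,P_0)\le1$.

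If $\delta_i>0$, choose a unit vector $a$ with $\langle a,u_i-y\rangle\ge\delta_i$ for all $y\in P_i$. For $x=u_i+a+h$ with $\|h\|^2\le\delta_i$, we have
$$\operatorname{dist}(x,P_i)\ge\delta_i+1+\langle a,h\rangle,\qquad \operatorname{dist}(x,P_{i-1})\le\|a+h\|\le1+\langle a,h\rangle+\tfrac12\delta_i.$$
Thus, $D_i\ge\delta_i/2$ on a ball of radius $\sqrt{\delta_i}$ inside $\{\|x\|\le3\}$. Integration over the latter ball gives $\sum_i\delta_i^{1+n/2}\le2\cdot3^n$. Now (5) follows from Hölder's inequality.

If $\delta_i^2>1-\epsilon^2$, then $\langle u_i,u_j\rangle\le\epsilon$ for all $j>i$, since $[0,u_j]\subset P_i$. For each such $i$, consider the cap $\{x:\|x\|\le1,\ \langle x,u_i\rangle\ge\sqrt{2\epsilon}\}$. If a point lies in $k$ of these caps, then the sum $u$ of the corresponding vectors satisfies
$$2\epsilon k^2\le\|u\|^2\le k+\epsilon k^2,$$
so $k\le1/\epsilon$. Each cap contains a cone of height $\frac12$ over an $(n-1)$-dimensional ball of radius $\sqrt{1-2\epsilon}$. The volume of the unit ball in $\mathbb R^n$ is at most twice that in $\mathbb R^{n-1}$. Hence, each cap occupies at least the fraction $\frac1{4n}(1-2\epsilon)^{n/2}\ge\frac1{4n}e^{-2\epsilon n}$ of the unit ball, and the second statement follows. ∎

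**Lemma 4.** *Let $\rho=\max_{1\le k\le N}\|x_k\|$ and $S=\ln(f_1/f_N)$. For every $\epsilon\in(0,\frac18]$, there are constants $\gamma_\epsilon\in(0,\gamma)$ and $C_\epsilon$, depending only on $\beta$ and $\epsilon$, such that*
$$\ln\frac{\rho}{\|x_1\|}\le\min\Big\{\gamma S,\ \ C\big(1+S^{n/(n+2)}\big),\ \ \gamma_\epsilon S+C_\epsilon\,ne^{2\epsilon n}\Big\}.\tag{6}$$

*Proof.* The first bound is Lemma 2 with $y=0$ and $b=0$.

Fix $Q>1$ and put $t_i=f_1Q^{-i}$. Let $\rho=\|x_k\|$, and let $m$ be the largest integer with $t_m\ge f_k$. Then $m\le S/\ln Q$. Denote $\rho_i=\|z(t_i)\|$ for $0\le i\le m$. By Lemma 2, all $\rho_i$ are positive and $\rho\le Q^\gamma\rho_m$.

Let $I$ be the set of $i<m$ such that $\rho_i\le\rho_j$ for all $j\in(i,m]$. The sequence $\min_{j\ge i}\rho_j$ can grow between $i$ and $i+1$ only if $i\in I$, and then by a factor of at most $\rho_{i+1}/\rho_i$. Therefore,
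$$\frac{\rho_m}{\rho_0}\le\prod_{i\in I}\frac{\rho_{i+1}}{\rho_i}.$$

Split $I$ into even and odd indices. In each class, apply Lemma 3 to the vectors $u_i=z(t_i)/\rho_i$. This defines $P_i$ and $\delta_i$ for all $i\in I$. If $j>i$ is in the same class, then $j\ge i+2$ and $\rho_iu_j\in[0,z(t_j)]$. Thus, $\rho_iP_i\subset\mathcal K(t_{i+2})$. So there is a point $y\in\mathcal K(t_{i+2})$ with $\|y\|\le\rho_i$ and $\|z(t_i)-y\|=\rho_i\delta_i$. Since $\frac{t_i-t_{i+2}}{t_{i+1}-t_{i+2}}=Q+1$, Lemma 2 gives $\rho_{i+1}\le\rho_i+(Q+1)^\gamma\rho_i\delta_i$. Consequently,
$$\ln\frac\rho{\|x_1\|}\le\gamma\ln Q+\sum_{i\in I}\ln\big(1+(Q+1)^\gamma\delta_i\big).\tag{7}$$

For $Q=e$, inequality (5) yields the second bound. For the third, take $Q$ so large that
$$1+(Q+1)^\gamma\sqrt{1-\epsilon^2}<Q^\gamma,$$
and write the left-hand side as $Q^{\gamma_\epsilon}$. The terms in (7) with $\delta_i^2\le1-\epsilon^2$ contribute at most $m\gamma_\epsilon\ln Q\le\gamma_\epsilon S$. There are at most $\frac{8n}\epsilon e^{2\epsilon n}$ other terms, each bounded by $\ln(1+(Q+1)^\gamma)$. ∎

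## 3 Upper bounds for the worst-case error

We now combine Lemma 4 with the usual recurrence for the residuals, as in the proof of Theorem 1 in [12].

**Theorem 1.** *For all $n\ge1$ and $N\ge3$,*
$$W(N,n)\le CN^{-\nu},\tag{8}$$
$$\Lambda(N,n)\le C(\ln N)^{n/(n+2)}.\tag{9}$$
*Moreover, for every $\lambda>0$, there are constants $\nu_\lambda>\nu$ and $C_\lambda$ such that*
$$W(N,n)\le C_\lambda N^{-\nu_\lambda}\qquad\text{whenever }n\le\lambda\ln\ln N.\tag{10}$$

*Proof.* After scaling, we may assume that $H=1$ and $\|x_0\|=1$. We may also assume that $f_N>0$. Since $\langle g_1,x_1\rangle\ge0$, inequality (4) gives $c\|g_1\|r_1\le\langle g_1,x_0\rangle$, so $r_1\le1/c$. In view of (3), it follows that
$$\|x_1\|\le C,\qquad f_1\le\|g_1\|\|x_1\|\le C,\qquad S\le C+\ln(1/f_N).$$

Put $\bar\rho=\max\{1,\rho\}$ and $\xi_k=f_k/\bar\rho^{\,p+1}$. We have $f_k\le\bar\rho\|g_k\|$ and $r_k\le2\bar\rho$. With $a=c(1-\beta)^{1/p}$, relations (3) and (4) give
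$$\xi_k\le\frac{2^p}{1-\beta},\qquad \xi_{k-1}\ge\xi_k\big(1+a\xi_k^{1/p}\big),\qquad 1\le k\le N.$$
Thus, $\xi_k^{-1/p}-\xi_{k-1}^{-1/p}\ge\big(1-(1+at)^{-1/p}\big)/t$, where $t=\xi_k^{1/p}$. Since $t$ is bounded, this quantity is at least $1/C$. Summing over $k$, we get
$$f_N\le C\bar\rho^{\,p+1}N^{-p}.\tag{11}$$

The first bound in (6) turns (11) into $f_N^{1+(p+1)\gamma}\le CN^{-p}$, which is (8). For (9), we may assume that $f_N\ge N^{-p}$. Then $S\le C\ln N$, and we use the second bound in (6).

Finally, let $n\le\lambda\ln\ln N$ and $\epsilon=\min\{\frac18,\frac1{4\lambda}\}$. Then
$$ne^{2\epsilon n}\le\lambda\sqrt{\ln N}\,\ln\ln N=o(\ln N).$$
The third bound in (6) gives $f_N^{1+(p+1)\gamma_\epsilon}\le N^{-p+o(1)}$, uniformly over the trajectories. So (10) holds for any $\nu_\lambda$ strictly between $\nu$ and $p/(1+(p+1)\gamma_\epsilon)$. ∎

## 4 From curves to trajectories

Both of our lower bounds come from spirals $e^{\mu s}y(s)$, with gradients $e^{-s}w(s)$ prescribed along them. For $\mu\in(0,1)$, put
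$$\nu(\mu)=\frac{p(1-\mu)}{1+p\mu}.$$
This function is decreasing, and
$$\nu(\mu)\le p-\mu,\qquad \nu(\mu_*)=\nu\quad\text{for }\mu_*=\frac{1-c}{1+c}.\tag{12}$$
From now on, $T=1+p\ln N$.

**Lemma 5.** *Let $\mu\in(0,1)$ and $h\in(0,1]$. Let $y:[0,T]\to\mathbb R^n$ be Lipschitz continuous, and let $w:[0,T]\to\mathbb R^n$ be continuous with $\|w\|\le K$. Assume the following.*

*(A) $\langle w(s),y(s)\rangle=1$ for all $s$, and $\langle w(s),y(t)\rangle<e^{s-t}$ for $t\ne s$.*

*(B) For every $s$ and almost all $t\in[s-h,s]\cap[0,T]$, the angle between $w(s)$ and $v(t)=-y'(t)-\mu y(t)$ is at most $\theta$.*

*Then, with $H=K\big(\frac{2K}{(1-\mu)h}\big)^p$, we have*
$$W(N,n)\ge\frac{N^{-\nu(\mu)}}{6H\|y(0)\|^{p+1}}.\tag{13}$$
*This bound is realized by a convex function of class $C^\infty$.*

*Proof.* Put $x(s)=e^{\mu s}y(s)$ and $g(s)=e^{-s}w(s)$. By (A),
$$\langle g(s),x(t)\rangle\le e^{-(1-\mu)t},\quad\text{with equality exactly when }s=t.\tag{14}$$
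Also, for $s<t\le s+1$,
$$K\|x(s)-x(t)\|\ge\langle w(s),x(s)-x(t)\rangle\ge e^{\mu s}\big(1-e^{-(1-\mu)(t-s)}\big)\ge\tfrac12(1-\mu)e^{\mu s}(t-s).\tag{15}$$

Let $b=\mu+1/p$ and $s_0=0$. Given $s_k$ with $k<N$, put $\bar s=s_k+he^{-bs_k}$. We shall choose $s_{k+1}\in(s_k,\bar s]$. By convexity of the exponential, $e^{b\bar s}\le e^{bs_k}+e^b-1$. By induction, this gives $e^{b\bar s}\le Ne^b$, so
$$\bar s\le1+b^{-1}\ln N\le T.\tag{16}$$
By (15), we have $H\|x(s_k)-x(\bar s)\|^p\ge Ke^{-s_k}\ge\|g(\bar s)\|$. Since $g(s_k)\ne0$, continuity provides $s_{k+1}\in(s_k,\bar s]$ with
$$H\|x(s_k)-x(s_{k+1})\|^p=c\|g(s_{k+1})\|.\tag{17}$$

Denote $x_k=x(s_k)$ and $g_k=g(s_k)$. Then $x_k-x_{k+1}=\int_{s_k}^{s_{k+1}}e^{\mu t}v(t)\,dt$. By (B) and convexity of the circular cone, this vector makes an angle of at most $\theta$ with $g_{k+1}$.

Let $\Delta=\frac12e^{-(1-\mu)s_N}$, and consider the function
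$$\max\Big\{\Delta,\ \max_{0\le k\le N}\langle g_k,x\rangle\Big\}.$$
By (14), only the $k$th linear piece is active at $x_k$. At the origin, only the constant is active. Let $f$ be the convolution of this function with a smooth even probability density of sufficiently small support. The convolution does not change the function near these finitely many points. Hence, $\nabla f(x_k)=g_k$, the origin is a minimizer, and $f(x_N)-f^*=\Delta$.

By (17) and Lemma 1, the points $x_k$ form a trajectory of (1). By (16), $\Delta\ge\frac1{2e}N^{-(1-\mu)/b}\ge\frac16N^{-\nu(\mu)}$. ∎

## 5 Slow trajectories in small dimension

Condition (A) forbids the curve $y$ to return close to its past. So we need a long polygonal line which avoids itself.

**Lemma 6.** *Let $m,M\ge1$ be integers, and let $\epsilon=\frac16(2400M)^{-1/m}$. The unit ball of $\mathbb R^{m+2}$ contains a polygonal line with $M$ edges in which any two non-consecutive edges are at distance at least $\epsilon$.*

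*Proof.* Choose the vertices independently and uniformly in the ball. Fix two non-consecutive edges. Divide each into $\lceil1/\epsilon\rceil$ equal parts and mark their midpoints. If the edges are closer than $\epsilon$, then some pair of marked points is within $3\epsilon$.

A marked point gives weight at least $\frac12$ to one endpoint of its edge. Conditioning on all other vertices, we see that a given pair is within $3\epsilon$ with probability at most $(6\epsilon)^{m+2}$. So the two edges are too close with probability at most
$$P=(2/\epsilon)^2(6\epsilon)^{m+2}=\frac{144}{2400M}.$$
This event shares vertices with at most $D=6M-1$ other such events, and it is independent of the family of all remaining ones. The Lovász Local Lemma [3, Corollary 5.1.2] says that all events can then be avoided if $eP(D+1)\le1$. In our case, $eP(D+1)=0.36\,e<1$. ∎

**Theorem 2.** *There are constants $n_0$ and $N_0$, depending only on $p$ and $\beta$, with the following property. If $N\ge N_0$, $m\ge4$ is an integer, and $n\ge m+n_0+5\ln\ln\ln N$, then*
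$$\Lambda(N,n)\ge\tfrac1C(\ln N)^{1-2/m}.\tag{18}$$

*Proof.* Put $\kappa=\frac1{11}\sin\frac\theta2$. Fix an integer $q$ so large that
$$2\pi\sum_{j\ge0}q^{-(3/2)^j/12}\le\kappa.\tag{19}$$
In particular, $\sqrt q\ge2/\kappa$ and $q^{1/3}\ge e$. Take $\epsilon$ from Lemma 6 with $M=\lfloor T\rfloor+1$. Define
$$a=C_1(\ln N)^{2/m},$$
where $C_1\ge\sqrt q$ is so large that $\kappa^3\epsilon^2a\ge8$. This constant can be chosen independently of $m$ and $N$.

We construct curves $\xi$ and $\eta$ on $[0,T]$ from mutually orthogonal components. The function
$$\Psi(s,t)=\langle\eta(s),\xi(s)-\xi(t)\rangle$$
is the sum of the contributions of these components. Each component is responsible for its own range of $t-s$.

*Step 1. Short times.* In $\mathbb C^q$, put
$$\xi_0(s)=\big(j^{-1}e^{\mathrm ijs/\sqrt q}\big)_{j=1}^q,\qquad \eta_0=-\xi_0'.$$
Then $\|\xi_0\|\le2$, $\|\eta_0\|=1$, $\|\eta_0'\|\le\sqrt q$, and $\langle\eta_0,\xi_0\rangle=0$. The contribution to $\Psi$ is $\psi(t-s)$, where
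$$\psi(r)=\frac1{\sqrt q}\sum_{j=1}^q\frac{\sin(jr/\sqrt q)}j,\qquad |\psi(r)|\le\min\{2,|r|\}.$$
The Fejér–Jackson inequality [10] states that $\sum_{j=1}^q\frac{\sin jx}j>0$ for $0<x<\pi$. Thus, $\psi>0$ on $(0,\sqrt q]$.

There is a constant $A\ge1$, depending only on $q$, such that
$$A\psi(r)>1-e^{-Ar}\qquad\text{for all }r\le\sqrt q,\ r\ne0.\tag{20}$$
Indeed, for $r<0$ this follows from $\psi(r)\ge r$. On a small interval $(0,r_0]$, we have $\psi(r)=r+O(r^3)>1-e^{-r}\ge(1-e^{-Ar})/A$. On $[r_0,\sqrt q]$, it suffices to ensure $A\psi\ge1$.

*Step 2. Intermediate times.* Let $J\ge0$ be the smallest integer with $a^{(2/3)^J}\le\sqrt q$. Put $\tau_j=a^{(2/3)^{J-j}}$ for $0\le j\le J$. Then
$$\tau_j=\tau_{j-1}^{3/2},\qquad \tau_J=a,\qquad q^{1/3}<\tau_0\le\sqrt q,\qquad J\le\tfrac52\ln\ln a.$$
For $1\le j\le J$, define the circles
$$\xi_j(s)=2\tau_{j-1}^{5/4}e^{\mathrm i\pi s/\tau_j},\qquad \eta_j(s)=\tau_{j-1}^{-1/4}e^{\mathrm i\pi s/\tau_j}.$$
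The contribution of the $j$th circle is $2\tau_{j-1}\big(1-\cos\frac{\pi(t-s)}{\tau_j}\big)\ge0$. Since $1-\cos\pi r\ge2r^2$ on $[0,1]$, it is at least $4\tau_{j-1}^3/\tau_j^2=4$ when $t-s\in[\tau_{j-1},\tau_j]$. By (19),
$$\sum_{j=1}^J\|\xi_j\|\le\kappa a,\qquad \sum_{j=1}^J\|\xi_j'\|\le\kappa,\qquad \sum_{j=1}^J\|\eta_j\|\le\kappa.$$

*Step 3. Long times.* Scale the line of Lemma 6 by $\kappa a$. Let $\zeta(s)$ traverse it, moving uniformly along each edge for time $a/2\ge1$. Then $\|\zeta\|\le\kappa a$ and $\|\zeta'\|\le4\kappa$. Moreover, $\|\zeta(t)-\zeta(s)\|\ge\kappa a\epsilon$ when $t-s\ge a$. In $\mathbb R^{m+3}$, put
$$\xi_*=\Big(\zeta,\ \frac{\|\zeta\|^2}{2a}\Big),\qquad \eta_*=\kappa\Big(\frac\zeta a,\ -1\Big).$$
The contribution is $\frac\kappa{2a}\|\zeta(t)-\zeta(s)\|^2\ge0$. For $t-s\ge a$, it is at least $\frac12\kappa^3\epsilon^2a\ge4$. Also,
$$\|\xi_*\|\le2\kappa a,\qquad \|\xi_*'\|\le8\kappa,\qquad \|\eta_*\|\le2\kappa.$$

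*Step 4. Conditions (A) and (B).* Let $\xi=(\xi_0,\dots,\xi_J,\xi_*)$ and $\eta=(\eta_0,\dots,\eta_J,\eta_*)$. We have shown that $\Psi(s,t)\ge\psi(t-s)$ always, and that $\Psi(s,t)\ge4-2=2$ when $t-s\ge\sqrt q$. By (20), it follows that $A\Psi(s,t)>1-e^{-A(t-s)}$ for all $t\ne s$. Define
$$y(s)=A\Big(\xi\big(\tfrac sA\big),\ a\Big),\qquad w(s)=\Big(\eta\big(\tfrac sA\big),\ \tfrac1a\big[\tfrac1A-\big\langle\eta\big(\tfrac sA\big),\xi\big(\tfrac sA\big)\big\rangle\big]\Big).$$
Then $\langle w(s),y(t)\rangle=1-A\Psi(\frac sA,\frac tA)$, and (A) holds.

The estimates of Steps 1–3 give $\|\xi\|\le2+3\kappa a\le a$ and $|\langle\eta,\xi\rangle|\le3\kappa a$. Let $u(s)=(\eta_0(\frac sA),0,\dots,0)$, which is a unit vector. Then
$$\|w(s)-u(s)\|\le7\kappa,\qquad \|y'(t)+u(t)\|\le9\kappa,\qquad \|y(t)\|\le2Aa.$$
Choose $\mu=\frac\kappa{2Aa}$ and $h=\kappa/\sqrt q$. For almost all $t\in[s-h,s]$, we obtain $\|v(t)-u(s)\|\le11\kappa=\sin\frac\theta2$. So both $v(t)$ and $w(s)$ make an angle of at most $\theta/2$ with $u(s)$. This proves (B), and we can take $K=2$.

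*Step 5. Counting.* Since $m\ge4$, we have $a\le\ln N$ for large $N$. The dimension used is
$$2q+2J+m+4\le m+n_0+5\ln\ln\ln N,\qquad n_0=2q+4.$$
By (12) and (13),
$$\Lambda(N,n)\ge\mu\ln N-(p+1)\ln a-C\ge\tfrac1C(\ln N)^{1-2/m}-C\ln\ln N.$$
The first term is at least $\frac1C\sqrt{\ln N}$, so it absorbs the second for $N\ge N_0$. ∎

**Corollary 1.** *For all sufficiently large $n$,*
$$\sup_N\,N^pW(N,n)\ge\exp\exp\exp(n/6).$$

*Proof.* Apply (18) with $m=4$ and the largest $N$ satisfying $5\ln\ln\ln N\le n-n_0-4$. ∎

By (11), the iterates in these examples reach a distance from $x^*$ which exceeds $R_0$ by a factor triply exponential in $n$. This happens for every $\beta>0$, whereas for $\beta=0$ the factor is one.

## 6 Approaching the dimension-free rate

In Theorem 2, the retreat rate $\mu$ is small. To bring it close to $\mu_*$, we need a spiral for which Lemma 2 is almost tight. We obtain it by sampling frequencies from a suitable spectral density, as is done for random Fourier features [13].

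**Theorem 3.** *For every $\nu'>\nu$, there are constants $\lambda$ and $C'$, depending only on $p$, $\beta$ and $\nu'$, such that $W(N,n)\ge N^{-\nu'}/C'$ whenever $n\ge\lambda\ln\ln N$.*

*Proof.* By (12), we can fix $\mu\in(0,\mu_*)$ with $\nu(\mu)\le\nu'$. In this proof, the constants may depend on $\mu$. Consider
$$\chi(\epsilon,\sigma)=\frac{1-\mu}{\big[(1+\epsilon)^2+\epsilon+1/\sigma\big]^{1/2}\big[\sigma+\mu^2(1+\epsilon)\big]^{1/2}}.$$
Since $\chi(0,\mu)=\frac{1-\mu}{1+\mu}>c$, there are $\epsilon\in(0,\mu/2)$ and $c'>c$ such that $\chi(\epsilon,\sigma)\ge c'$ for $|\sigma-\mu|\le\epsilon$.

For a real random variable $\omega$ with $0<\mathbb E\omega^2<\infty$, put
$$\Psi_\omega(t)=\frac{\mathbb E[\omega\sin\omega t]}{\mathbb E\omega^2}+(1+\epsilon)\,\mathbb E[1-\cos\omega t].$$
We always have $\Psi_\omega(0)=0$ and $\Psi_\omega'(0)=1$. For $t<0$, we have $\Psi_\omega(t)\ge t>1-e^{-t}$.

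*Step 1. The spectral density.* Let $\omega$ have the density $\frac{\mu(1+\mu)}{\pi(\omega^2+\mu^2)(\omega^2+1)}$. Partial fractions give
$$\phi(t):=\mathbb E\cos\omega t=\frac{e^{-\mu t}-\mu e^{-t}}{1-\mu}\quad(t\ge0),\qquad \mathbb E\omega^2=\mu.$$
Since $\mathbb E[\omega\sin\omega t]=-\phi'(t)$, we find that $\Psi_\omega(t)=1-e^{-t}+\epsilon(1-\phi(t))$ for $t\ge0$. The function $\phi$ is strictly decreasing, and $\phi''(0)=-\mu$. So, for some $b>0$,
$$\Psi_\omega(t)\ge1-e^{-t}+3b\min\{t^2,1\},\qquad t\ge0.\tag{21}$$

*Step 2. Truncation.* Put $\bar\omega=\omega$ if $|\omega|\le\Omega$, and $\bar\omega=0$ otherwise. As $\Omega\to\infty$, we have $\mathbb E\bar\omega^2\to\mu$ and $\Psi_{\bar\omega}\to\Psi_\omega$ uniformly. For $0\le t\le1$, write
$$\Psi_\omega(t)=t-\frac{\mathbb E[\omega(\omega t-\sin\omega t)]}{\mathbb E\omega^2}+(1+\epsilon)\,\mathbb E[1-\cos\omega t].$$
The numerator equals $\mu t+\phi'(t)=O(t^2)$. Its integrand is nonnegative, so truncation does not increase it. The last expectation decreases by at most $\frac12t^2(\mu-\mathbb E\bar\omega^2)$. Hence, $\Psi_{\bar\omega}(t)\ge\Psi_\omega(t)-o(1)\,t^2$ uniformly on $[0,1]$.

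Fix $\Omega$ so large that $|\mathbb E\bar\omega^2-\mu|\le\epsilon/2$ and that (21) holds for $\bar\omega$ with $2b$ in place of $3b$.

*Step 3. Sampling.* Draw $m$ independent copies $\omega_1,\dots,\omega_m$ of $\bar\omega$, and let $\hat\omega$ have their empirical distribution. The function $t\mapsto\cos\bar\omega t$ and its first three derivatives are bounded and Lipschitz continuous, with constants depending only on $\Omega$.

Fix an accuracy, and apply Hoeffding's inequality on a sufficiently fine grid of $O(T)$ points. For $m=O(\ln 2T)$, there is a sample for which $\mathbb E\cos\hat\omega t$ and $\mathbb E\cos\bar\omega t$ agree to this accuracy on $[0,T]$, together with their first three derivatives. We choose the accuracy so that $\sigma=\mathbb E\hat\omega^2$ satisfies $|\sigma-\mu|\le\epsilon$, and so that $D=\Psi_{\hat\omega}-\Psi_{\bar\omega}$ satisfies $|D|\le b$ and $|D''|\le b$ on $[0,T]$. Since $D(0)=D'(0)=0$, we get $|D(t)|\le b\min\{t^2,1\}$. Thus,
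$$\Psi_{\hat\omega}(t)>1-e^{-t},\qquad 0<|t|\le T.\tag{22}$$

*Step 4. The spiral.* Let $\xi(s)=m^{-1/2}(e^{\mathrm i\omega_js})_{j=1}^m$. Then $\|\xi\|=1$, $\|\xi'\|^2=\sigma$, and $\langle\xi,\xi'\rangle=0$. In $\mathbb R^{2m+1}$, define
$$y=\big(\xi,\ \sqrt\epsilon\big),\qquad w=\big((1+\epsilon)\xi-\xi'/\sigma,\ -\sqrt\epsilon\big).$$
We have $\langle w(s),y(t)\rangle=1-\Psi_{\hat\omega}(t-s)$, so (22) gives (A).

The cosine of the angle between $w(s)$ and $v(s)=-y'(s)-\mu y(s)$ equals $\chi(\epsilon,\sigma)\ge c'>c$. Moreover, $\|v\|\ge\mu$ and $\|v'\|\le\Omega^2+\Omega$. Hence, (B) holds with $h$ independent of $N$. The norms of $y$ and $w$ are also bounded independently of $N$. Since $2m+1=O(\ln\ln N)$, it remains to apply Lemma 5. ∎

## 7 The critical dimension

We can now state the main result.

**Theorem 4.** *Fix $p\ge1$ and $\beta\in(0,1)$. For all sufficiently large $N$ and all $n\ge(\ln\ln N\cdot\ln\ln\ln N)^{1/2}$,*
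$$\tfrac1C(\ln N)^{1-2/n}\le\Lambda(N,n)\le C(\ln N)^{1-2/n}.\tag{23}$$
*Further, let $n=n(N)\ge1$ be an arbitrary sequence of dimensions, and let $N\to\infty$.*

1. *$W(N,n)=N^{-p+o(1)}$ if and only if $n/\ln\ln N\to0$.*
2. *$W(N,n)=N^{-\nu+o(1)}$ if and only if $n/\ln\ln N\to\infty$.*
3. *If $n/\ln\ln N\to\lambda\in(0,\infty)$, then every limit point $\bar\nu$ of $-\ln W(N,n)/\ln N$ satisfies $\bar\nu>\nu$ and*
$$\tfrac1Ce^{-2/\lambda}\le p-\bar\nu\le Ce^{-2/\lambda},$$
*where $C$ does not depend on $\lambda$.*

*Proof.* Write $\ell_2=\ln\ln N$ and $\ell_3=\ln\ell_2$. Let $n^2\ge\ell_2\ell_3$, and put $m=\lfloor n-n_0-5\ell_3\rfloor$. For large $N$, we have $m\ge n/2\ge4$, $n-m\le6\ell_3$ and $\ell_3\ge1$. Hence,
$$\Big(\frac2m-\frac2n\Big)\ell_2\le24,\qquad \Big(\frac2n-\frac2{n+2}\Big)\ell_2\le4.$$
Now (23) follows from (9) and (18).

If $n=o(\ell_2)$, then (2) and (9) give $\Lambda=o(\ln N)$. Otherwise, $n\ge\lambda\ell_2$ along a subsequence for some $\lambda>0$, and there (23) gives $\Lambda\ge\frac1Ce^{-2/\lambda}\ln N$. This proves Item 1.

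If $n/\ell_2\to\infty$, then (8) and Theorem 3 give $W=N^{-\nu+o(1)}$. Otherwise, $n\le\lambda\ell_2$ along a subsequence for some $\lambda$, and there (10) applies. This proves Item 2.

Item 3 follows from (10) and (23). ∎

The same law governs an explicit method on functions with $L$-Lipschitz gradient. Consider
$$x_{k+1}=x_k-\tfrac\alpha L\tilde g_k,\qquad \|\tilde g_k-\nabla f(x_k)\|\le\beta\|\nabla f(x_k)\|.\tag{24}$$
Let $W_G(N,n)$ be the supremum of $(f(x_N)-f^*)/(LR_0^2)$ over all such convex functions on $\mathbb R^n$ and all trajectories of (24).

**Corollary 2.** *Fix $\alpha\in(0,\frac{1-\beta}4)$. Then the bounds (9), (18) and (23) hold for $\ln\big(NW_G(N,n)\big)$ in place of $\Lambda(N,n)$. The ranges of $N$ and $n$ are the same, with all constants now depending on $\alpha$ and $\beta$.*

*Proof.* For a trajectory of (24), we have $\|g_{k+1}-g_k\|\le2\alpha\|g_k\|$. With $H=L/\alpha$, this gives
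$$\|g_{k+1}+H(x_{k+1}-x_k)\|\le(\beta+2\alpha)\|g_k\|\le\frac{\beta+2\alpha}{1-2\alpha}\|g_{k+1}\|.$$
The last fraction is less than one. So this is a trajectory of (1) with $p=1$ and a larger tolerance, and (9) applies.

For the lower bound, take the example of Theorem 2 with $p=1$ and tolerance $\beta/2$. There, $\frac12\le\|w\|\le2$. The curve $w$ has Lipschitz constant at most $C$, since $\|\eta\|$, $\|\eta'\|$, $\|\xi'\|$ and $\|\xi\|/a$ are bounded. Therefore, the gradients from Lemma 5 satisfy $\|g_{k+1}-g_k\|\le Ch\|g_k\|$. We may replace $h$ by any smaller constant.

Put $L=\alpha H$ and $\tilde f(x)=\min_u\{f(u)+\frac L2\|u-x\|^2\}$. This convex function has $L$-Lipschitz gradient, and it has the same minimizers and minimal value as $f$. At the points $\tilde x_k=x_k+g_k/L$, we have $\nabla\tilde f(\tilde x_k)=g_k$ and $\tilde f(\tilde x_k)\ge f(x_k)$. Further,
$$\|H(\tilde x_k-\tilde x_{k+1})-g_k\|\le\tfrac\beta2\|g_{k+1}\|+\tfrac1\alpha\|g_{k+1}-g_k\|\le\beta\|g_k\|$$
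if $h$ is small enough. Thus, $\{\tilde x_k\}$ is a trajectory of (24) with $\|\tilde x_0\|\le Ca$. Step 5 in the proof of Theorem 2 now gives (18), and (23) follows as before. ∎

## 8 Conclusion

The radius of the level set in the estimate for method (1) cannot be replaced by the initial distance with a dimension-free constant, however small the fixed tolerance is. Very few variables are needed to see this. The exponent of convergence starts to drop when $n$ is proportional to $\ln\ln N$, and its whole passage from $p$ to $\nu$ takes place on this scale. For $\beta\le1/p$, the accelerated method of [12] accepts the same inexact steps and keeps its rate in every dimension.

Our results are asymptotic, and we did not optimize the constants. We do not claim that (9) is sharp for fixed $n$. The examples use an adversarial choice of acceptable points, so they do not show that a particular lower-level procedure, such as an exact tensor step, behaves in the same way.

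It remains to find the exact exponent for $n\sim\lambda\ln\ln N$. Theorem 4 determines its distance from $p$ up to a constant factor. The role of Lemma 3 suggests that the exact value is related to the asymptotic size of spherical codes.
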